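# A Sharp Threshold for Dynamic Subspace Learning from Misaligned Functional Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic functional subspace learning pools multichannel recordings that are assumed to share their change points. This paper determines how many recordings are needed when each has its own. We study samples that follow one bounded template of $S$ stationary segments, of fixed dimension, in white Gaussian noise of level $\sigma$. Consecutive segments differ by at least $\xi$, and their sample-specific lengths lie between $\Delta$ and $H\Delta$ for a fixed $H\ge3$. These parameters are known. Let $S\to\infty$ with $\Delta=S^{o(1)}$ and $\Delta\xi^2/(8\sigma^2\log S)\to\rho>0$. The worst-case number of samples needed to estimate every segment to a small fixed fraction of $\xi$ is bounded if $\rho>1$, and equals $\exp(S^{1-\rho+o(1)})$ if $\rho<1$. With shared change points it is bounded for every $\rho>0$. The lower bound applies to every alignment method, and already holds for deciding the subspace of one channel when eight channels lie in four orthogonal lines.

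# 1 Introduction

Repeated recordings of a process seldom keep the same pace. Consider a person who performs a fixed sequence of gestures in front of a motion sensor. Within one gesture, certain joints move together, so their trajectories lie in a common subspace. The grouping changes when the next gesture begins. When the sequence is repeated, the gestures come in the same order but their durations vary. The same happens in a manufacturing recipe whose steps take different times for different products.

Zhang, Yan, Lee and Shi (2018) proposed dynamic functional subspace learning (DFSL) for such data. Their Theorems 2 and 3 concern $N$ samples with common change points. Their conditions (A3) and (A4) allow short segments to be compensated by more samples, essentially in inverse proportion. In both of their case studies, however, the samples have to be synchronized beforehand, and misalignment is the first open direction they list.

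We show that this exchange between segment length and sample size does not survive misalignment. In the Gaussian common-template model of Section 3, with $\Delta=S^{o(1)}$, there is a critical segment length

$$\Delta_c=\frac{8\sigma^2}{\xi^2}\log S .$$

If $\Delta$ exceeds $\Delta_c$ by any fixed factor, a bounded number of samples recovers all segments in linear time. If $\Delta\sim\rho\Delta_c$ with $0<\rho<1$, the worst case requires $\exp(S^{1-\rho+o(1)})$ samples, and this many suffice. Thus even $\exp(S^{o(1)})$ samples cannot lower the constant 8.

Section 2 discusses earlier work. Section 3 gives the model and the theorems. Section 4 describes the two estimators, and Section 5 constructs the examples behind the lower bounds. Section 6 concludes, and the proofs are in the Appendices.

# 2 Literature Review

The analysis of DFSL builds on the fused LASSO results of Harchaoui and Lévy-Leduc (2010) and Kolar and Xing (2012). Xu et al. (2020) later developed an online version for a single stream, with consistency as the segments lengthen. For a single Gaussian sequence, Verzelen et al. (2023) give optimal detection and localization rates, in which the detection boundary is logarithmic. These results do not address what can be gained from further sequences whose change points differ.

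Curve registration treats such differences directly, for example by dynamic time warping (Wang and Gasser 1997). Minimax rates are known for random shifts (Bigot and Gadat 2010). For multi-reference alignment, Bandeira, Rigollet and Weed (2017) found the optimal dependence on the noise level at a fixed signal length. In these two models a sample has one unknown shift, whereas here it has $S$ unknown durations. Channels with random dwell times also arise in nanopore sequencing, where the cited work concerns information rates (McBain, Viterbo and Saunderson 2022; Rameshwar and Weinberger 2025).

The closest lower bound comes from trace reconstruction. Binary strings can be recovered from quasipolynomially many deletion traces (Burudgunte, Valiant and Wang 2026). In contrast, Rivkin, Valiant and Valiant (2025) proved that a string of $n$ probabilities can require $2^{\Omega(\sqrt n)}$ traces. We borrow their idea of placing a smooth profile on either the even or the odd positions. Our model deletes no segments, so their theorem does not apply. Our second example moves a marker within a periodic sequence, a device also used in trace reconstruction (Holden and Lyons 2020).

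Our upper bound below the threshold uses three known tools: selection by pairwise tests (Birgé 2006), polynomial approximation that tolerates inexact inputs (Sherstov 2013), and unbiased Hermite estimation combined with splitting of Gaussian observations (Lepski, Nemirovski and Spokoiny 1999; Cai and Low 2011).

This paper makes two contributions. First, it locates the exact signal level at which a bounded number of misaligned samples stops being sufficient. Second, it identifies the exponent $1-\rho$ throughout the range below that level. The main step in the upper bound is a rule that, for any template and any admissible durations, misnumbers the segments by at most about $S^{1-\rho}$.

# 3 Misaligned Functional Subspace Learning

## 3.1 Modeling the Segments

We call $q$ consecutive grid points of all $p$ channels a *frame*, and regard it as a $q\times p$ matrix with Frobenius norm $\|\cdot\|$. Within segment $s$ the basis functions have period $q$, so every frame has the same signal $\Theta_s$. Channels share a subspace when their columns of $\Theta_s$ do, and the self-expressive coefficients of DFSL solve $\Theta_s\mathbf B_s=\Theta_s$ with zero diagonal.

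Throughout, $q\ge4$, $p\ge8$, $B\ge2$, $H\ge3$ and $\eta\in(0,1/4]$ are fixed, and $D=qp$.

**Assumption 1.** *((M1) Template Assumption) The template $(\Theta_1,\dots,\Theta_S)$ satisfies $\|\Theta_s\|\le B\xi$ for all $s$, and $\|\Theta_{s+1}-\Theta_s\|\ge\xi$ for $s<S$.*

Here $\xi$ measures a change in the signal, rather than in the regression coefficients. The upper bounds hold for all such templates, whatever their subspace structure.

## 3.2 Modeling the Misalignment

**Assumption 2.** *((M2) Warping Assumption) Sample $i=1,\dots,N$ is*

$$Y_i(t)=\Theta_{w_i(t)}+\sigma E_i(t),\qquad t=1,\dots,n_i, \tag{1}$$

*where all entries of the $E_i(t)$ are independent standard normal variables. Each $w_i$ is an unknown **warp**: a nondecreasing map onto $\{1,\dots,S\}$ that takes every value at least $\Delta$ and at most $H\Delta$ times.*

The quantities $S,\Delta,\xi,\sigma$ are known. Let $N^*$ be the least $N$ for which some estimator, possibly randomized, satisfies

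$$P\Big(\max_{s\le S}\|\hat\Theta_s-\Theta_s\|\le\eta\xi\Big)\ge\frac34 \tag{2}$$

for all templates and all warps. Any alignment step counts as part of the estimator. Put

$$\kappa=\frac{\Delta\xi^2}{8\sigma^2}.$$

## 3.3 Theoretical Properties

**Assumption 3.** *((M3) Asymptotic Regime) $S\to\infty$, $\log\Delta=o(\log S)$, and $\kappa/\log S\to\rho\in(0,\infty)$.*

**Theorem 1.** *Under (M1)–(M3),*

$$N^*=O(1)\quad\text{if }\rho>1,\qquad\qquad \log N^*=S^{1-\rho+o(1)}\quad\text{if }\rho<1 .$$

Theorem 1 follows from the next three theorems. The first is nonasymptotic.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For all $S\ge C$ and all $\Delta,\xi,\sigma$, there exist two templates satisfying (M1), and one distribution on warps, such that:*

*(a) In every segment, eight channels lie in four orthogonal one-dimensional subspaces, two in each. Any further channels are zero.*

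*(b) In at least $S/13$ segments, the templates pair channel 5 with different channels and are at distance at least $0.9\xi$.*

*(c) The two laws $P_0,P_1$ of one sample satisfy*

$$\mathrm{TV}(P_0,P_1)\le CSe^{-cK},\qquad K=\frac{S}{1+\kappa}\min\Big\{e^{-\kappa},\frac1{\log S}\Big\}.$$

*Consequently $N^*\ge e^{cK}/(2CS)$.*

Appendix 1 contains the proof. Under (M3), $K=S^{1-\rho+o(1)}$. For fixed $\kappa$, however large, the bound is $\exp(\Omega(S/\log S))$.

**Theorem 3.** *Assume (M1)–(M3) with $\rho>1$. Fix $\varepsilon\in(0,\eta]$ with $\rho(1-2\varepsilon)^2>1$, and fix an odd $N\ge4D/\varepsilon^2$. Algorithm 1 satisfies $\max_s\|\hat\Theta_s-\Theta_s\|\le\varepsilon\xi$ with probability tending to one, uniformly over templates and warps. Its number of arithmetic operations is linear in the size of the data.*

**Theorem 4.** *Under (M1)–(M3) with $\rho\le1$, we have $\log N^*\le S^{1-\rho+o(1)}$.*

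These are proved in Appendices 2 and 3.

**Remark 1.** Suppose all samples share one unknown warp, as in DFSL. Averaging groups of $g>1/\rho$ samples multiplies $\kappa$ by $g$. Theorem 3 then shows that a bounded number of samples suffices for every $\rho>0$. The growth in Theorem 1 is therefore caused by misalignment.

In the example for Theorem 2, four channels are faint near the ends of the recording. The location of the threshold does not depend on this feature.

**Proposition 1.** *There are three fixed matrices, of norm $\xi$ and at mutual distance $\xi$, with the following property. Even for templates that use only these matrices, (2) requires $N\ge cSe^{-\kappa}/\sqrt{1+\kappa}$ whenever $S\ge C$. Here $c,C>0$ are absolute constants.*

The proof is in Appendix 4. Under (M3) this bound is $S^{1-\rho+o(1)}$. From now on we rescale so that $\xi=1$.

# 4 Model Inference

## 4.1 Sequential Estimation above the Threshold

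Write $\bar Y_i[u,v]$ for the mean of frames $u,\dots,v$, and let $\ell=\lceil\Delta/2\rceil$. Windows of length $\Delta$ keep every sample on the correct segment. Shorter windows give level estimates, which need to be accurate only in a majority of the samples.

> **Algorithm 1.** Set $t_i=1$ and $A_i=\bar Y_i[1,\ell]$ for each $i$. For $s=1,\dots,S$:
>
> 1. Let $\hat\Theta_s$ be the entrywise median of $A_1,\dots,A_N$. Stop if $s=S$.
> 2. For each $i$, find the least $v_i\ge t_i$ with $\|\bar Y_i[v_i,v_i+\Delta-1]-\hat\Theta_s\|>1/2$. Set $t_i=v_i+\Delta-1$.
> 3. For each $i$, find the least $u_i\in[v_i,t_i]$ with $\|\bar Y_i[u_i,u_i+\ell-1]-\hat\Theta_s\|>1/2$. Set $A_i=\bar Y_i[u_i+\ell-1,u_i+2\ell-2]$.

If Step 3 cannot be completed, set $A_i=0$. If Step 2 cannot be completed, return an arbitrary answer.

## 4.2 Approximate Alignment below the Threshold

Fix $\varepsilon\in(0,1/4)$. With fresh standard normal matrices $Z_i(t)$, form

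$$Y_i'=Y_i+\varepsilon\sigma Z_i,\qquad Y_i''=Y_i-\sigma Z_i/\varepsilon .$$

These are independent versions of (1) with the same warp. Their noise variances are $\sigma^2(1+\varepsilon^2)$ and $\sigma^2(1+\varepsilon^{-2})$.

Let $\mathcal V$ be a finite $\varepsilon^2$-net of the ball of radius $B$. A *candidate* is a sequence $V\in\mathcal V^S$ with $\|V_{s+1}-V_s\|\ge1-\varepsilon$ for $s<S$. Some candidate $V^\circ$ has $\max_s\|V_s^\circ-\Theta_s\|\le\varepsilon^2$.

Fix a candidate and one sample of length $n$. The *discrepancy* of a pair $(a,b)\in\{1,\dots,S\}^2$ is $\|V_a-V_b\|$, and the pair is *matched* if its discrepancy is at most $\varepsilon$. Two warps $w,w'$ of length $n$ assign the pair $(w(t),w'(t))$ to frame $t$. The first and last frames are always matched.

A *gap* is a maximal interval of unmatched frames. Let $(a,b)$ be the pair just before it. The gap is *essential* unless the pair just after it is $(a+1,b+1)$. Let $T$ be the union of the essential gaps. We say that $w'$ *challenges* $w$ if

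$$\sum_{t\in T}\|Y'(t)-V_{w'(t)}\|^2\le\sum_{t\in T}\|Y'(t)-V_{w(t)}\|^2. \tag{3}$$

This comparison ignores gaps that only move a change point. Define

$$d(w,w')=\max_t|w(t)-w'(t)|,\qquad \mathrm{rad}(w)=\max\{d(w,w'):w'\text{ challenges }w\}.$$

The estimated warp $\hat w$ is a minimizer of $\mathrm{rad}$.

## 4.3 Removing the Alignment Bias

Set

$$\kappa'=\frac{(1-2\varepsilon)^2}{1+\varepsilon^2}\kappa,\qquad \delta=e^{-(1-4\varepsilon)\kappa'},\qquad R=\lceil S\delta+\log^2S\rceil .$$

For a sample with true warp $w$, and for $a=1,\dots,\lfloor n/\Delta\rfloor$, write

$$c_a=w(a\Delta),\qquad \hat c_a=\hat w(a\Delta),\qquad x_a=\Theta_{c_a}.$$

Let $g_1=1$, and let $g_a=1\{x_a\ne x_{a-1}\}$ for $a\ge2$. Every segment contains a multiple of $\Delta$, so

$$c_a=g_1+\dots+g_a,\qquad \Theta_s=\sum_a g_a1\{c_a=s\}\,x_a. \tag{4}$$

The polynomial $Q(u)=\prod_{j=1}^{2R}(1-u^2/j^2)$ equals $1\{u=0\}$ at all integers $|u|\le2R$. Define

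$$F_0=\sum_a\Big(\frac{e\,(c_a-\hat c_a)}{R}\Big)^{4R},\qquad F_s=\sum_{a:\,|\hat c_a-s|\le R}g_a\,Q(c_a-s)\,x_a\quad(1\le s\le S). \tag{5}$$

Appendix 3 shows that $\|F_s-\Theta_s\|\le BF_0$ for every candidate. Lemma 3 there constructs nearly unbiased estimates of these quantities from $Y''$, with second moments at most $\Lambda^2$, where $\log\Lambda=O(R\log^2S)$.

> **Algorithm 2.**
>
> 1. For each candidate $V$ and each sample, compute $\hat w$ from $Y_i'$.
> 2. Estimate $F_0$ and every entry of every $F_s$ from $Y_i''$ by Lemma 3. Clip each estimate to $[-S\Lambda^2,S\Lambda^2]$.
> 3. Average over the samples to obtain $\hat F_0^V,\dots,\hat F_S^V$.
> 4. Choose $\hat V$ to minimize $\hat F_0^V$, and return $\hat\Theta_s=\hat F_s^{\hat V}$.

# 5 Hard Examples

The three ways of pairing four channels correspond to

$$U_0=\frac12\begin{pmatrix}1&1&0&0\\0&0&1&1\end{pmatrix},\quad U_1=\frac12\begin{pmatrix}1&0&1&0\\0&1&0&1\end{pmatrix},\quad U_2=\frac12\begin{pmatrix}1&0&0&1\\0&1&1&0\end{pmatrix}.$$

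Their norms and mutual distances all equal one. We pad matrices with zeros to size $q\times p$ where necessary.

Let $S=2M$, and call segments $2r-1$ and $2r$ the $r$th *cycle*. For odd $S$, append to both hypotheses one common segment of $\Delta$ frames: $\mathrm{diag}(U_0,U_1)$ in Model (I), and $U_0$ in Model (II).

A *block* consists of $4\Delta$ frames and carries a bit. With bit 0 it holds one cycle, with durations $(3\Delta,\Delta)$. With bit 1 it holds two cycles, with all four durations equal to $\Delta$. Outside blocks, every segment lasts $\Delta$ frames.

**Model (I).** Put $m=\lfloor M/12\rfloor$, $W=M/(6\log M)$ and

$$f(z)=\exp\big(-e^{(M/3-z)/W}-e^{(z-2M/3)/W}\big).$$

Let $\pi(r)$ be 1 for odd $r$ and 2 for even $r$. For $h\in\{0,1\}$, define

$$\Theta^h_{2r-1}=\mathrm{diag}\big(U_0,\ f(r)U_{\pi(r+h)}\big),\qquad \Theta^h_{2r}=\mathrm{diag}\big(U_1,\ f(r)U_0\big).$$

The random warp consists of $m$ left blocks, then $M-3m$ middle cycles, then $m$ right blocks. The $2m$ bits are uniform among those with sum $m$. Every sample thus has exactly $M$ cycles, and all samples have the same length.

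**Model (II).** Let $m=2j+1$ be the largest odd integer with $3m+1\le M$. Under hypothesis $h$, every cycle is $(U_0,U_1)$ except cycle $m+j+h+1$, which is $(U_2,U_1)$. The warp starts with $m$ blocks whose bits are uniform with sum $j+h$. The exceptional cycle follows. Next come $m$ blocks whose bits are independently chosen, uniform with sum $j+1-h$, and then any remaining cycles.

**Remark 2.** The geometry of Model (I) is favorable by the standards of Zhang et al. (2018). Each channel equals its partner, so their subspace and self-expression assumptions hold. Every channel changes partner at every change point, so all coefficient jumps in their (A5) and (A6) equal $\sqrt2$. The noise is Gaussian, and the affinity in their (A8) is zero. One may also give each subspace a random sign in each sample. This amounts to changing signs of rows of the data, which cannot increase total variation.

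# 6 Concluding remarks

In the Gaussian model studied here, a guarantee like that of DFSL cannot extend to misaligned samples below $\Delta\xi^2=8\sigma^2\log S$ unless it pays the sample size in Theorem 1 or restricts the templates or warps.

Several limitations remain. The bounds are worst-case, and the loss requires each structure to be attached to its correct segment number. The two templates of Model (I) nearly coincide after a shift by one cycle, so losses that forgive such shifts may behave differently. The upper bounds use a common template, white noise and $\Delta=S^{o(1)}$, and Algorithm 2 is not computationally efficient. At $\rho=1$ we prove only $N^*\le\exp(S^{o(1)})$.

# Appendices

## Appendix 1: Proof of Theorem 2

We use Model (I). Assumption (M1) and part (a) are immediate. For $5M/12\le r\le7M/12$ we have $f(r)\ge\exp(-2/\sqrt M)$, which gives (b). In proving (c) we may assume $\kappa\le S$, since otherwise the bound is trivial.

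**Step 1: Simplifying the blocks.** The blocks contain only cycles with $r\le M/6$ or $r\ge5M/6$, where $f(r)\le e^{-M}$. Replace $f$ by zero in these $8m\Delta$ frames. By Lemma 4(a), this changes each $P_h$ by at most $4\sqrt{m\kappa}\,e^{-M}$ in total variation.

The law of a block now depends only on its bit. The two possible means are at distance $\sqrt\Delta$, so the two laws have a common part of mass

$$\omega=2\bar\Phi(\sqrt{2\kappa})\ge \frac{c\,e^{-\kappa}}{\sqrt{1+\kappa}}, \tag{6}$$

where $\bar\Phi$ is the standard normal tail. We may therefore declare each block *blank* with probability $\omega$, independently of the other blocks and of the bits. A blank block is drawn from a law that does not depend on its bit.

**Step 2: A hidden binomial variable.** Let $J$ be the sum of the left bits. Pair the blank left blocks with the blank right blocks in order, until one side is exhausted. Call a pair *discordant* if its bits differ. Put

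$$k=\Big\lfloor\min\Big\{\frac{\omega m}{8},\ \frac{W}{1+128\kappa}\Big\}\Big\rfloor .$$

Then $k\ge cK-1$, and we may assume $k\ge1$.

By Lemma 4(b), there are at least $\omega m/2$ pairs except with probability $2e^{-\omega m/8}$. If the bits were independent and fair, fewer than $\omega m/8$ of these pairs would be discordant with probability at most $e^{-\omega m/32}$. Conditioning the bit sum to equal $m$ multiplies this probability by at most $2m+1$. Hence there are at least $k$ discordant pairs, except with probability $(2m+3)e^{-\omega m/32}$.

On this event, reveal the blank pattern, the positions of the first $k$ discordant pairs, all other bits, and all block observations. This information has the same law under both hypotheses. Swapping the bits of a selected pair preserves both the prior and the revealed information. Conditionally, therefore,

$$J=j_0+\mathrm{Binomial}(k,1/2)$$

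for a known integer $j_0$.

**Step 3: The middle cycles.** Given $J=j$, the $u$th middle cycle has number $m+u+j$. For $\nu\in\{0,1\}$ and $z\in\mathbb C$, let $\mu_\nu(z)$ be the vector whose $u$th cycle consists of $\Delta$ copies of each of

$$\mathrm{diag}\big(U_0,f(m+u+z)U_{\pi(m+u+\nu)}\big),\qquad \mathrm{diag}\big(U_1,f(m+u+z)U_0\big).$$

Under hypothesis $h$, the middle observations have mean $\mu_\nu(j)$ with $\nu\equiv j+h\pmod 2$.

Let $G_\nu(z)$ be the Gaussian density formula with mean $\mu_\nu(z)$. At each data point it is an entire function of $z$, and

$$\|G_\nu(z)\|_{L^1}=\exp\big(\|\mathrm{Im}\,\mu_\nu(z)\|^2/(2\sigma^2)\big). \tag{7}$$

Up to sign, the difference of the two conditional densities is

$$2^{-k}\sum_{l=0}^k(-1)^l\binom kl\big[G_0(j_0+l)-G_1(j_0+l)\big]. \tag{8}$$

A $k$th finite difference is an average of $k$th derivatives at real points. Apply Cauchy's formula on circles of radius $k$, integrate over the data, and use $k!\le k^k$. The $L^1$ norm of (8) is then at most

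$$2^{1-k}\max_\nu\sup_{|\mathrm{Im}z|\le k}\|G_\nu(z)\|_{L^1}. \tag{9}$$

For real $x$, write $\alpha=e^{(M/3-x)/W}$ and $\beta=e^{(x-2M/3)/W}$. If $|y|\le k\le W$, then $\cos(y/W)\ge1/2$, and so

$$|f'(x+iy)|^2\le W^{-2}(\alpha+\beta)^2e^{-\alpha-\beta}\le2W^{-2}\big(\alpha^2e^{-\alpha}+\beta^2e^{-\beta}\big).$$

As a function of $x$, each of $\alpha^2e^{-\alpha}$ and $\beta^2e^{-\beta}$ is unimodal, bounded by one, and has integral $W$. Its sum over any unit-spaced grid is at most $W+1\le2W$.

Since $f$ is real on the real axis, it follows that $\|\mathrm{Im}\,\mu_\nu(z)\|^2\le16\Delta k^2/W$ whenever $|\mathrm{Im}z|\le k$. The exponent in (7) is thus at most $64\kappa k^2/W\le k/2$. By (9), the conditional total variation is at most $2^{-k}e^{k/2}\le e^{-k/6}$.

**Step 4: Conclusion.** Combining the steps gives

$$\mathrm{TV}(P_0,P_1)\le8\sqrt{m\kappa}\,e^{-M}+(2m+3)e^{-\omega m/32}+e^{-k/6}\le CSe^{-cK}.$$

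Draw the $N$ warps independently. By (b), an estimator satisfying (2) gives a test with both error probabilities at most $1/4$. Hence $1/2\le\mathrm{TV}(P_0^{N},P_1^{N})\le N\,\mathrm{TV}(P_0,P_1)$. ∎

## Appendix 2: Proof of Theorem 3

Let $\tau_{is}$ be the first frame of segment $s$ in sample $i$. We first define two events that involve only the noise.

Let $\mathcal E_1$ be the event that every average of $\Delta$ consecutive noise frames has norm less than $1/2-\varepsilon$. By Lemma 4(c),

$$P(\mathcal E_1^c)\le NHS\Delta\;P\big(\chi_D^2\ge2\kappa(1-2\varepsilon)^2\big)=S^{1-\rho(1-2\varepsilon)^2+o(1)}\to0 .$$

Call sample $i$ *quiet at $s$* if its noise sum over every interval of frames inside $[\tau_{is}-\Delta,\tau_{is}+\Delta)$ has norm at most $\varepsilon\Delta/(2\sqrt D)$. The probability that it is not quiet is at most

$$4\Delta^2P(\chi_D^2\ge\varepsilon^2\kappa/D)=S^{-\gamma+o(1)},\qquad\gamma=\frac{\rho\varepsilon^2}{2D}.$$

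Let $\mathcal E_2$ be the event that a majority of the samples is quiet at every $s$. Since $\gamma N/2\ge\rho>1$, independence gives $P(\mathcal E_2^c)\le2^NS^{1-\gamma N/2+o(1)}\to0$.

Work on $\mathcal E_1\cap\mathcal E_2$. We show by induction that two properties hold at the start of round $s$:

- every $t_i$ lies in segment $s$;
- $\|A_i-\Theta_s\|\le\varepsilon/\sqrt D$ for every sample that is quiet at $s$.

Both hold for $s=1$. If they hold at $s$, each entry of the median has error at most $\varepsilon/\sqrt D$, so $\|\hat\Theta_s-\Theta_s\|\le\varepsilon$.

Put $\tau=\tau_{i,s+1}$. In Step 2, an eligible window ending before $\tau$ lies inside segment $s$, and its deviation from $\hat\Theta_s$ is below $1/2$. The window starting at $\tau$ has deviation above $1-\varepsilon-(1/2-\varepsilon)=1/2$. Hence $\tau-\Delta+1\le v_i\le\tau$, and the new $t_i$ lies in segment $s+1$.

Now suppose that sample $i$ is quiet at $s+1$. In Step 3, a window ending before $\tau$ has deviation at most $\varepsilon+\varepsilon/\sqrt D<1/2$. The window starting at $\tau$ has deviation above $1/2$. Hence $\tau-\ell+1\le u_i\le\tau$. The window defining $A_i$ therefore lies in $[\tau,\tau+\Delta-1]$, which gives $\|A_i-\Theta_{s+1}\|\le\varepsilon/\sqrt D$.

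This completes the induction. With prefix sums, each round takes $O(N\Delta)$ operations. ∎

## Appendix 3: Proof of Theorem 4

In this appendix, constants may depend on $B,D,H,\varepsilon$, and $S$ is sufficiently large.

**Lemma 1.** *For the candidate $V^\circ$ and every true warp $w$,*

$$\mathrm E\,e^{11d(\hat w,w)}\le2e^{11+S\delta}.$$

*Proof.* The set $T$ is symmetric in the two warps, so at least one of $w,\hat w$ challenges the other. Thus

$$d(\hat w,w)\le\max\{\mathrm{rad}(w),\mathrm{rad}(\hat w)\}=\mathrm{rad}(w).$$

We bound $\mathrm{rad}(w)$ by summing over the comparisons that $w$ can lose.

*Structure of a gap.* Fix $w'$ and consider an essential gap, preceded by $(a,b)$ and followed by $(a',b')$. Since $(a,b)$ is matched, the pairs $(a+1,b)$ and $(a,b+1)$, when they exist, have discrepancy at least $1-2\varepsilon>\varepsilon$. Hence $a'\ge a+2$ or $b'\ge b+2$. The gap contains a whole segment of one warp, so its length $L$ is at least $\Delta$. Call $j=\lfloor L/\Delta\rfloor\ge1$ its *size*.

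Across a gap of size $j$, each warp advances by at most $j+1\le2j$. Across an inessential gap, the offset $w-w'$ moves by at most one and returns to its previous value. Between adjacent matched frames it is unchanged. Therefore

$$d(w,w')\le1+2\sum_{\text{essential gaps}}j. \tag{10}$$

Call an essential gap *heavy* if at least $\Delta$ of its frames have discrepancy at least $1-2\varepsilon$, and *light* otherwise. We claim that the gap is heavy whenever $(a+1,b+1)$ is a matched pair.

Indeed, the gap then starts at $(a+1,b)$ or $(a,b+1)$. By symmetry, suppose it starts at $(a+1,b)$. The next distinct pair cannot be $(a+1,b+1)$, since the gap is essential. So $w'=b$ throughout segment $a+1$ of $w$, which proves the claim.

*Counting.* The *record* of $w'$ lists its essential gaps, together with the values of $w'$ on each gap and on the following frame. The event (3) depends on $w'$ only through its record.

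Suppose the record so far ends at the matched pair $(a_0,b_0)$, which initially is $(1,1)$. Until the next essential gap, the matched pairs visited are $(a_0+r,b_0+r)$ for $r=0,\dots,r_*$.

If the next gap is light, the claim forces $r_*$ to be the first $r$ for which $(a_0+r+1,b_0+r+1)$ is not a matched pair. Thus the frame preceding a light gap lies in a segment of $w$ that is already determined. It has at most $H\Delta$ possible positions.

For either type of gap, the preceding frame and the earlier record determine $(a,b)$. Given these and the size $j$, there are at most $\Delta$ possible lengths. There are at most $(\Delta+1)^{j+1}$ choices for the recorded values of $w'$, since any $\Delta$ consecutive steps contain at most one increment. This gives at most $(2\Delta)^{3j}$ possibilities.

*Probability of a challenge.* Let $v=(V^\circ_{w'(t)}-V^\circ_{w(t)})_{t\in T}$. Event (3) states that the inner product of $v$ with $(Y'(t)-V^\circ_{w(t)})_{t\in T}$ is at least $\|v\|^2/2$. The mean of this inner product is at most $\varepsilon^2\sum_t\|v_t\|\le\varepsilon\|v\|^2$. The Gaussian tail bound therefore gives probability at most $\exp(-\kappa'\|v\|^2/\Delta)$.

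This bound factors over the gaps. A light gap of size $j$ contributes at most $e^{-\kappa'\varepsilon^2j}$. A heavy gap contributes at most

$$e^{-\kappa'[(1-2\varepsilon)^2+\varepsilon^2(j-1)]}\le\delta\, e^{-\kappa'\varepsilon^2j}.$$

*Summation.* By (10), $\mathrm E\,e^{11\,\mathrm{rad}(w)}$ is at most $e^{11}$ times the sum of these bounds over all records, with an extra factor $e^{22j}$ for each gap. Since $\log\Delta=o(\kappa')$, eventually

$$H\Delta\sum_{j\ge1}(2\Delta)^{3j}e^{22j-\kappa'\varepsilon^2j}\le\frac12 .$$

Whatever the earlier record, a light gap thus has total weight at most $1/2$. A heavy gap with a specified preceding frame has total weight at most $\delta/(2H\Delta)$.

For a record with $h$ heavy gaps, the preceding frames can be chosen in at most $\binom nh$ ways. Each of the $h+1$ runs of light gaps has total weight at most $\sum_{r\ge0}2^{-r}=2$. As $n\le HS\Delta$, the sum over records is at most

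$$\sum_{h\ge0}\binom nh\Big(\frac{\delta}{2H\Delta}\Big)^h2^{h+1}\le2e^{S\delta}.\qquad∎$$

**Lemma 2.** *For every candidate and every $s\ge1$, $\|F_s-\Theta_s\|\le BF_0$. For the candidate $V^\circ$, $\mathrm EF_0\le2HSe^{11-3R}$.*

*Proof.* By (4) and (5), the first assertion follows once we show

$$\big|1\{|\hat c_a-s|\le R\}\,Q(c_a-s)-1\{c_a=s\}\big|\le\big(e|c_a-\hat c_a|/R\big)^{4R}.$$

If $|\hat c_a-s|>R$, the left side vanishes unless $c_a=s$. In that case it equals one, and the right side exceeds one.

If $|\hat c_a-s|\le R$, the left side vanishes unless $u=c_a-s$ has $|u|>2R$. Then $|c_a-\hat c_a|\ge|u|/2$, and

$$|Q(u)|\le\frac{u^{4R}}{((2R)!)^2}\le\Big(\frac{e|u|}{2R}\Big)^{4R}.$$

For the second assertion, the inequality $y\le e^{y-1}$ gives $(eX/R)^{4R}\le e^{11X-4R}$ for all $X\ge0$. Apply Lemma 1 to each of the at most $HS$ terms of $F_0$. ∎

**Lemma 3.** *Condition on $Y'$. For each candidate, $F_0$ and every entry of every $F_s$ have an estimator based on $Y''$ with bias at most $1/S$ and second moment at most $\Lambda^2$, where $\Lambda=\exp(CR\log^2S)$.*

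*Proof.* Substitute $c_a=g_1+\dots+g_a$ into (5), expand, and use $g_a^2=g_a$. Each target becomes a linear combination of terms $z\prod_{a\in I}g_a$. Here $1\notin I$, $|I|\le k:=4R+1$, and $z$ is either 1 or an entry of one $x_a$. The coefficients are known given $Y'$, and their absolute sum is at most $\exp(CR\log S)$.

Put $b=1/(4B^2)$ and $y_a=b\|x_a-x_{a-1}\|^2$. By (M1), $y_a\in\{0\}\cup[b,1]$. For an integer $L$, define

$$P_I=\sum_{\substack{m_a\ge0\ (a\in I)\\ \sum_a m_a\le L}}\ \prod_{a\in I}y_a(1-y_a)^{m_a}.$$

If some $y_a$ vanishes, then $P_I=0=\prod_{a\in I}g_a$. Otherwise $P_I=P(\sum_a\Gamma_a\le L)$, where the $\Gamma_a\ge0$ are independent geometric variables with success probabilities $y_a\ge b$. Since $\mathrm E(1+b)^{\Gamma_a}\le b^{-2}$, Markov's inequality gives

$$\Big|P_I-\prod_{a\in I}g_a\Big|\le b^{-2k}(1+b)^{-L}.$$

Take $L=\lceil C'R\log S\rceil$ with $C'$ large. Replacing every product by $P_I$ changes each target by at most $1/S$.

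Each $P_I$ has at most $2^{L+k}$ summands. Each summand is a product of at most $L+k$ quadratics with bounded coefficient sums. The approximating polynomial in the entries of the $x_a$ therefore has degree $O(R\log S)$ and absolute coefficient sum $\exp(O(R\log S))$.

The entries of the frames $Y''(a\Delta)$ are independent normal variables. Their means are the entries of the $x_a$, and their variances are at most $S$ by (M3). Estimate each monomial by the corresponding product of the estimators in Lemma 4(d). This is unbiased, and for total degree $r$ its second moment is at most $(B^2+rS)^r$. The triangle inequality in $L^2$ completes the proof. ∎

We now prove the theorem. Take $N=\lceil S^6\Lambda^4\rceil$, and let $\bar F_s^V$ be the average of the quantities (5) over the samples.

Conditionally on all the $Y_i'$, the estimates from different samples are independent. Clipping changes each mean by at most $\Lambda^2/(S\Lambda^2)=1/S$. By Hoeffding's inequality, a clipped average differs from its mean by more than $1/S$ with probability at most $2e^{-S^2/2}$. There are at most $|\mathcal V|^S(1+SD)$ such averages. With probability tending to one, therefore, every entry of every $\hat F_s^V$ is within $3/S$ of the corresponding entry of $\bar F_s^V$.

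Since $R\ge\log^2S$, Lemma 2 and Markov's inequality give $\bar F_0^{V^\circ}\le1/S$ with probability tending to one. On these two events, $\bar F_0^{\hat V}\le7/S$. The first part of Lemma 2 then yields

$$\max_s\|\hat\Theta_s-\Theta_s\|\le\frac{7B+3\sqrt D}{S}\le\eta .$$

Finally, $\log N=O(R\log^2S)$, and

$$\frac{\log R}{\log S}\to1-\rho\,\frac{(1-4\varepsilon)(1-2\varepsilon)^2}{1+\varepsilon^2}.$$

The theorem follows because $\varepsilon$ can be taken arbitrarily small. ∎

## Appendix 4: Proof of Proposition 1

We use Model (II). The observations outside the blocks have the same law under both hypotheses. Generate blank blocks as in (6), and reveal the blank pattern and all nonblank bits. The data can be simulated from this information without knowing $h$.

Consider one group of $m=2j+1$ blocks with $\nu$ blanks. Let $Z$ be $j$ minus the sum of the revealed bits. Under bit sums $j$ and $j+1$, a revealed configuration has respective probabilities

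$$p_0=\binom{\nu}{Z}\Big/\binom mj,\qquad p_1=\binom{\nu}{Z+1}\Big/\binom mj .$$

Whenever $p_0+p_1>0$, it follows that

$$\frac{p_1-p_0}{p_1+p_0}=\frac{\nu-2Z-1}{\nu+1}.$$

The number of ones among the blanks is hypergeometric, with variance at most $\nu/4$. Under either law, $\nu-2Z-1$ therefore has variance at most $\nu$ and mean $\pm(1-\nu/m)$. The squared Hellinger distance satisfies

$$\sum(\sqrt{p_0}-\sqrt{p_1})^2\le\sum\frac{(p_1-p_0)^2}{p_1+p_0}\le\frac2{\nu+1}.$$

Averaging over $\nu\sim\mathrm{Binomial}(m,\omega)$ gives at most $2/((m+1)\omega)$.

The $N$ samples contain $2N$ independent groups. Squared Hellinger distance is subadditive over products and bounds the squared total variation. Since (2) requires total variation at least $1/2$, we obtain $1/4\le4N/((m+1)\omega)$. Now apply (6). ∎

## Appendix 5: Standard Inequalities in Probability

**Lemma 4.**

*(a) Two normal laws with covariance $\sigma^2I$ and means at distance $r$ have total variation $1-2\bar\Phi(r/(2\sigma))\le r/(2\sigma)$.*

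*(b) A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.*

*(c) For fixed $D$, $P(\chi_D^2\ge2x)=e^{-x(1+o(1))}$ as $x\to\infty$.*

*(d) Let $Y\sim N(x,v^2)$, and let $\mathrm{He}_r$ be the probabilists' Hermite polynomial. Then $v^r\mathrm{He}_r(Y/v)$ has mean $x^r$ and second moment*

$$\sum_{j=0}^r\binom rj^2j!\,v^{2j}x^{2r-2j}\le(x^2+rv^2)^r .$$

# References

Bandeira, A. S., Rigollet, P. and Weed, J. (2017). Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.

Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Annals of Statistics* 38.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 42.

Burudgunte, A., Valiant, P. and Wang, H. (2026). Quasipolynomial trace reconstruction. arXiv:2607.04073.

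Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Harchaoui, Z. and Lévy-Leduc, C. (2010). Multiple change-point estimation with a total variation penalty. *Journal of the American Statistical Association* 105.

Holden, N. and Lyons, R. (2020). Lower bounds for trace reconstruction. *Annals of Applied Probability* 30.

Kolar, M. and Xing, E. P. (2012). Estimating networks with jumps. *Electronic Journal of Statistics* 6.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

McBain, B., Viterbo, E. and Saunderson, J. (2022). Finite-state semi-Markov channels for nanopore sequencing. arXiv:2205.04187.

Rameshwar, V. A. and Weinberger, N. (2025). On achievable rates over noisy nanopore channels. arXiv:2501.02917.

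Rivkin, J., Valiant, G. and Valiant, P. (2025). A generalized trace reconstruction problem: recovering a string of probabilities. *Proceedings of STOC*.

Sherstov, A. A. (2013). Making polynomials robust to noise. *Theory of Computing* 9.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Annals of Statistics* 51.

Wang, K. and Gasser, T. (1997). Alignment of curves by dynamic time warping. *Annals of Statistics* 25.

Xu, R., Wu, J., Yue, X. and Li, Y. (2020). Online structural change-point detection of high-dimensional streaming data via dynamic sparse subspace learning. arXiv:2009.11713.

Zhang, C., Yan, H., Lee, S. and Shi, J. (2018). Dynamic multivariate functional data modeling via sparse subspace learning. arXiv preprint, April 2018.
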